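# Distributed Composite Convex Optimization with Averaged Gradients: A Cube-Root Number of Rounds in the Hessian Trace

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of a $\mu$-strongly convex sum $f+\Psi$ on $\mathbb R^N$. Here $\Psi$ is a known convex function, and $f$ is convex on the whole space with Hessian trace at most $S$. For coordinate-wise Lipschitz constants $L_i$ one can take $S=\sum_iL_i$. With $Q=S/\mu$, distributed accelerated coordinate and gradient methods guarantee $\tilde O(\sqrt Q)$ rounds, exchanging one $N$-dimensional vector per round. We give a randomized method with the same communication that needs $\tilde O(Q^{1/3})$ rounds. In each round the nodes reduce one weighted sum of gradients taken at polynomially many points. Local computation is not charged.

At high accuracy, we show that $\tilde\Theta(\min\{N,Q^{1/3}\})$ rounds is optimal among randomized methods that see $f$ only through such sums. Methods that use one point per round need $\tilde\Omega(\min\{N,\sqrt Q\})$ rounds. For $G$-Lipschitz convex functions on a set of diameter $R$, our method takes $\tilde O(N^{1/3}(GR/\epsilon)^{2/3})$ rounds of one vector each, compared with $O(N^{1/4}GR/\epsilon)$ for distributed randomized smoothing.

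## 1 Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^N}\ F(x):=f(x)+\Psi(x),\tag{1}$$

where $f$ is smooth and convex and $\Psi$ is closed, proper and convex. The data defining $f$ are spread over $K$ nodes, either by features or by examples. Synchronizing the nodes is expensive, so we count rounds of communication, each carrying one vector of length $N$.

Suppose that the $n=N$ partial derivatives of $f$ are coordinate-wise Lipschitz with constant $1$, and that $f$ is $\mu$-strongly convex. The DisAPCG method of Ren and Zhu [2017] evaluates $\kappa$ partial derivatives per round and needs $\tilde O(n/\sqrt{\kappa\mu})$ rounds. They ask whether parallel work can give more than this factor $\sqrt\kappa$. Their bound stops at $\sqrt{n/\mu}$, where $\kappa=n$ and the method is essentially Nesterov's. We determine how far parallel work can go beyond this point when the nodes still reduce only one sum of gradients per round. The answer is $\min\{n,(n/\mu)^{1/3}\}$, up to logarithms.

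### 1.1 Related Work and Motivation

Accelerated coordinate methods for (1) include APPROX [Fercoq and Richtárik, 2015], APCG [Lin *et al.*, 2014] and their mini-batch versions [Ren and Zhu, 2017; Hanzely and Richtárik, 2019]. As the batch grows, their rates tend to the rate $\sqrt{L/\mu}$ of Nesterov [1983], where $L$ is the Lipschitz constant of $\nabla f$. Coordinate-wise smoothness only gives $L\le S=\sum_iL_i$, and equality can hold. Lower bounds of order $\sqrt{L/\mu}$ are known for distributed span-type methods [Arjevani and Shamir, 2015; Chen *et al.*, 2017]. Their instances are chains on which $S\gg L$.

For quadratics, a trace bound permits only a few large eigenvalues, and conjugate gradient needs $\tilde O(Q^{1/3})$ steps by the outlier bounds of Axelsson and Lindskog [1986]. Related gains are known under Lipschitz Hessians [Liu *et al.*, 2023], for finite sums with reusable samples [Jin *et al.*, 2025], and for matrix games [Karmarkar *et al.*, 2025]. For a general convex function, the directions of large curvature move with the iterate and may be new at every step.

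Another line of work averages gradients at randomly perturbed points. For Lipschitz functions, Duchi *et al.* [2012] and Scaman *et al.* [2018] need $O(N^{1/4}GR/\epsilon)$ rounds of one vector each. Bubeck *et al.* [2019] reduced the number of rounds of *queries* to $\tilde O(N^{1/3}(GR/\epsilon)^{2/3})$; see also Carmon *et al.* [2020; 2023] and Jambulapati *et al.* [2024]. This is the closest earlier work, and the exponent for query depth is theirs. Those methods keep the individual gradients of a round and run an inner optimization on them. In a cluster, this means gathering many vectors or spending many more rounds.

We reach the same exponent using only the sum of each batch. Our method, DisASD (distributed accelerated smoothing and dilation), adapts the covariance of the perturbations while it runs. When large curvature blocks an accelerated step, the method contracts the perturbations in the offending direction. This lowers the smoothed objective, so it cannot happen often. The main difficulty is to change the metric without losing the momentum, and we do this with an indefinite rank-two update.

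The accelerated step is that of Tseng [2008], and the search for its weight follows Monteiro and Svaiter [2013]. Space dilation goes back to Shor [1985]. The alternative "make progress or expose a direction of large curvature" also appears in Karmarkar *et al.* [2025].

### 1.2 Outline of the Paper

Section 2 gives the model, the method, and the upper and lower bounds. Section 3 implements the method with one vector per round. Section 4 applies it to empirical risk minimization (ERM), and Section 5 concludes. The main proofs are in the appendices.

## 2 The DisASD Method

### 2.1 Notations, Assumptions and Settings

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|w\|_M^2=w^\top Mw$. The minimizer of $F$ is $x^*$, and $F^*=F(x^*)$. The letters $c,C$ denote positive absolute constants. The notation $\tilde O$ hides powers of logarithms.

**Assumption 1.** *The function $f:\mathbb R^N\to\mathbb R$ is convex, its gradient is Lipschitz, and $\operatorname{tr}\nabla^2f\le S$ almost everywhere.*

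This implies that $\nabla f$ is $S$-Lipschitz. Block-wise Lipschitz constants $L_i$ on blocks of sizes $N_i$ give Assumption 1 with $S=\sum_iN_iL_i$.

**Assumption 2.** *$F$ is $\mu$-strongly convex, with $\mu>0$.*

Enlarging $S$ if necessary, we assume $Q:=S/\mu\ge1$. The function $\Psi$ need not be separable.

In one **round**, a method chooses finitely many points $y_j$ and real weights $c_j$, using earlier answers and its random seed. It receives the single vector

$$\sum_jc_j\nabla f(y_j).\tag{2}$$

It has no other access to $f$. Arithmetic is exact. Computations involving only $\Psi$, including proximal steps in any Euclidean metric, are free.

We use the following standard stability property of Gaussian averages.

**Lemma 1.** *There is an absolute constant $c_0\in(0,1/2]$ with the following property. Let $\ell\ge1$, $\nu=\mathcal N(y,\sigma^2I)$ and $\nu'=\mathcal N(y',\sigma^2\Sigma)$, where $\|y'-y\|\le c_0\sigma/\ell$ and $\|\Sigma-I\|_F\le c_0/\ell$. Then every measurable $\psi\ge0$ satisfies*

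$$\mathbb E_{\nu'}\psi\le2\,\mathbb E_\nu\psi+(2e^{-\ell}\,\mathbb E_{\nu'}\psi^2)^{1/2}.$$

*The same holds with $\nu$ and $\nu'$ exchanged.*

Our perturbations have the form $\xi=sg$, where $g\sim\mathcal N(0,I)$ and $s-1$ is an independent standard exponential variable. Thus $s\ge1$ and $\mathbb Es^2=5$. Lemma 1 applies to these perturbations by conditioning on $s$.

### 2.2 The DisASD Algorithm

Fix a relative accuracy $\epsilon\in(0,1/2]$ and a failure probability $\delta\in(0,1/2]$. The method makes one proximal gradient step and then runs $J=\lceil\log_2(4Q/\epsilon)\rceil$ phases. Each phase halves a known bound $E$ on the objective gap.

Within a phase, we divide function values by $E$ and multiply distances by $\sqrt{\mu/E}$. Then $F$ is $1$-strongly convex, the trace bound is $Q$, and the starting point $x_0$ has gap at most $1$.

Let $W=2NQJ/\delta$ and $\ell=C_0\ln W$, where $C_0$ is a sufficiently large absolute constant. Set

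$$\sigma_0=\frac1{\sqrt{5Q}},\quad r=\frac{\sigma_0}{\ell^2},\quad \bar t=\Big(\frac r\ell\Big)^{2/3},\quad a=\frac{c_0}{2\ell},\quad\omega=\frac{\bar t}{100},\quad\zeta=e^{-\ell/4}.$$

In particular, $1/\bar t=(5Q)^{1/3}\ell^2$.

The state consists of an iterate $x$, a momentum point $v$, a positive definite matrix $M$, and a radius $\sigma$. Its potential is

$$\Pi=\mathbb Ef(x+\sigma M^{-1/2}\xi)+\Psi(x)-F^*+\tfrac12\|v-x^*\|_M^2.\tag{3}$$

By Jensen's inequality, $\Pi\ge F(x)-F^*\ge0$. We call coordinates in which the current $M$ is the identity *local coordinates*.

A **trial** with weight $t\in(0,\bar t\,]$ is defined in local coordinates. Put

$$y=(1-t)x+tv,\quad\sigma_t=(1-t)\sigma,\quad\phi(w)=\mathbb Ef(w+\sigma_t\xi),\quad H=\nabla^2\phi(y).$$

Using Proposition 1 below, compute vectors $z,k$, a unit vector $u$ and a number $\Lambda$ such that

$$\|z-\nabla\phi(y)\|\le\zeta,\qquad\|k-\sigma_tHu\|\le\zeta,\qquad\|H\|+1\le\Lambda\le3(u^\top Hu+1).\tag{4}$$

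Then set

$$v^+=\operatorname*{argmin}_w\Big\{t\big(\langle z,w\rangle+\Psi(w)\big)+\frac{1-t}2\|w-v\|^2\Big\},\qquad e=v^+-v.$$

The trial **passes** if $8\Lambda t^2\le1$ and $t\|e\|\le r$.

---

**Algorithm 1** One phase of DisASD.

**Input:** $x_0\in\operatorname{dom}\Psi$ with $F(x_0)-F^*\le1$.

**Initialize:** $x=v=x_0$, $M=I$, $\sigma=\sigma_0$.

**Repeat** until the chosen weights sum to at least $2$, and at most $5/\bar t$ times. Steps 1–3 use local coordinates.

1. If the trial at $\bar t$ passes, choose $t=\bar t$. Otherwise bisect $[0,\bar t\,]$ down to length $\zeta$, moving the lower end on a pass and the upper end on a failure. Choose the lower end $t$, together with the data of its trial.

2. Put $x^+=y+te$, $\ \tilde z=-\frac{1-t}te$, and $p=\langle z,x-v^+\rangle+\Psi(x)-\Psi(v^+)$. Use the first case that applies.

   **(a)** If $t=\bar t$ or $t\|e\|\ge r/2$, set $v'=v^+$ and $M'=I$.

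   **(b)** If $p\ge r^2/t^3$, set $v'=v$ and $M'=I$.

   **(c)** Otherwise, define $v'$ and $M'$ by writing
   $$q(w)=\|w-v^+\|^2+\frac a{\|k\|^2}\Big(\langle k,w-y\rangle^2-4\ell\langle\tilde z,w-v^+\rangle^2\Big)\tag{5}$$
   in the form $\|w-v'\|_{M'}^2+\text{constant}$.

3. Replace $(x,v,M,\sigma)$ by $\big(x^+,\ v',\ (1-t)M',\ (1-t)^{3/2}\sigma\big)$.

4. In the original coordinates of the phase, set $v\leftarrow(M+\omega I)^{-1}(Mv+\omega x_0)$, and then $M\leftarrow M+\omega I$.

**Output:** $x$.

---

We comment on the steps.

**Step 1.** The search reaches the full weight $\bar t$ unless the step is too long or the curvature is too large.

**Step 2.** Case (a) is an accelerated step, and case (b) is a descent step that keeps the old momentum. Case (c) is the dilation. Large curvature confines $x^*$ to a narrow wedge, on which the bracket in (5) is at most a small error. The potential (3) therefore barely increases in its distance term, while its smoothed objective decreases.

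**Step 3.** The perturbations shrink together with the step, which pays for the smoothing bias. Over a whole phase, $\sigma$ shrinks by only a constant factor.

**Step 4.** This keeps $M$ well conditioned, so that polynomially many samples suffice.

### 2.3 Convergence Analysis

The main theorem is proved in Appendix A.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, and let $x^{(0)}\in\operatorname{dom}\Psi$. With probability at least $1-\delta$, DisASD returns a point $x$ with*

$$F(x)-F^*\le\epsilon\,\big(F(x^{(0)})-F^*\big).$$

*It uses $O\big(Q^{1/3}\ell^4\log(Q/\epsilon)\big)$ rounds, each with $W^{O(1)}$ points. A classical cutting-plane method attains the same accuracy in $O(N\log(Q/\epsilon))$ rounds.*

Without strong convexity, the rate $1/t^2$ after $t$ rounds becomes $1/t^3$, up to logarithms.

**Corollary 1.** *Suppose that Assumption 1 holds and that $F$ has a minimizer within distance $R$ of $x^{(0)}$. Then absolute error $\epsilon$ is reached with probability at least $1-\delta$ in $\tilde O\big(1+(SR^2/\epsilon)^{1/3}\big)$ rounds.*

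*Proof.* Add $\frac{\epsilon}{2R^2}\|x-x^{(0)}\|^2$ to $\Psi$. The new minimizer is also within distance $R$ of $x^{(0)}$, so one proximal gradient step gives gap at most $SR^2/2$. Run phases until the gap is at most $\epsilon/2$. ∎

For the lower bounds, let $\mathcal F(N,\mu)$ consist of the problems with $\Psi=\frac\mu2\|\cdot\|^2$, $x^{(0)}=0$, and convex $f$ whose coordinate-wise Lipschitz constants are at most $1$. Here $Q=N/\mu$. For $\mu\le1$, moving $\Psi$ into $f$ gives the strongly convex setting of Ren and Zhu [2017], with constants at most $2$.

We say that a method *solves* $\mathcal F(N,\mu)$ if it reaches relative accuracy $Q^{-2}$ with probability at least $2/3$ on every member. The next two theorems assume $\min\{N,Q\}\ge C$.

**Theorem 2.** *Every randomized method that solves $\mathcal F(N,\mu)$ using rounds of the form (2) needs at least $c\min\{N,Q^{1/3}\}$ rounds, however many points each round contains.*

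**Theorem 3.** *Every randomized method that solves $\mathcal F(N,\mu)$ must evaluate $\nabla f$ at no fewer than $c\min\{N,\sqrt{Q/\ln Q}\}$ points. This holds even if each gradient is returned separately.*

Theorems 1 and 2 determine the round complexity up to logarithms. Theorem 3 shows that the gain over Nesterov's rate requires several points per round. In particular, the trace bound for conjugate gradient fails for general convex functions with one gradient per step, and it is restored by averaging.

**Remark 1.** DisAPCG evaluates all partial derivatives of a round at one point. For scalar blocks and $1/n\le\mu\le1$, Theorem 3 rules out a speedup by the factor $\kappa$ for every method of this kind, once $\kappa$ exceeds $\sqrt n$ by more than polylogarithmic factors. With many points per round, Theorem 1 raises the speedup in rounds over serial APCG from $\sqrt n$ to $n^{2/3}\mu^{-1/6}$, up to logarithms.

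**Remark 2.** Our gain is in communication. The number of gradient evaluations is a large polynomial that we have not optimized. If a global smoothness constant $L\ll S^{2/3}\mu^{1/3}$ is known, Nesterov's bound is smaller than ours. Theorem 2 concerns messages of the form (2), and does not cover protocols that send other functions of the data.

## 3 Distributed Implementation

All nodes keep the same state and share a random seed, so they generate the same points and weights without communication. If the features are partitioned, each node computes its own coordinates of (2). If the examples are partitioned, each node computes its own summand. One AllReduce then gives the result to everyone.

After $j$ iterations, $M$ is a multiple of the identity plus a matrix of rank at most $2j$. Neither $M$ nor any Hessian is transmitted.

From now on, $\mathrm{poly}$ denotes a quantity at most $(W\ell)^C$, where $C$ does not depend on $C_0$. A quantity is **negligible** if its absolute value is at most $\mathrm{poly}\cdot\zeta$. Taking $C_0$ large makes negligible quantities smaller than any prescribed fixed power of $1/(W\ell)$.

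**Proposition 1.** *Suppose that, in local coordinates, $\|\nabla^2f\|\le\mathrm{poly}$ and $1/\mathrm{poly}\le\sigma_t\le1$. Then (4) can be achieved in $O(\ell)$ rounds of $W^{O(1)}$ points, with failure probability at most any prescribed $1/\mathrm{poly}$.*

*Proof.* Let $Y=y+\sigma_tsg$. For a unit vector $u$, Gaussian integration by parts gives

$$\nabla\phi(y)=\mathbb E\nabla f(Y),\qquad\sigma_tHu=\mathbb E\Big[\frac{\langle g,u\rangle}s\big(\nabla f(Y)-\nabla f(y)\big)\Big].\tag{6}$$

The empirical means of these expressions have the form (2), and both integrands have variance at most $\mathrm{poly}$. By Chebyshev's inequality, $W^{O(1)}$ fresh samples estimate $\nabla\phi(y)$ or $Hu$ within $\zeta$ in one round.

Run $j=\lceil\ell\rceil$ steps of the power method on $H+I$, starting from a uniformly random unit vector $u_0$. Put $\lambda_1=\|H\|+1$. With the required probability, $u_0$ has inner product at least $1/\mathrm{poly}$ in absolute value with a fixed top eigenvector.

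The unnormalized computed iterate differs from $(H+I)^ju_0$ by at most

$$\big((1+\zeta)^j-1\big)\lambda_1^j\le2j\zeta\lambda_1^j.$$

Eigenvalues below $0.9\lambda_1$ are damped by the relative factor $0.9^j$. Hence the normalized iterate $u$ satisfies $u^\top(H+I)u\ge0.8\lambda_1$. One more product gives $k$. Taking $\Lambda$ to be twice the estimate of $u^\top(H+I)u$ gives (4). ∎

## 4 Application to the ERM Problem

### 4.1 Smooth Losses

Consider

$$\min_w\ \frac1n\sum_{i=1}^nf_i(w)+\lambda\,\mathcal R(w),$$

where $\mathcal R$ is any $1$-strongly convex regularizer and the examples are split arbitrarily among the nodes. If each $f_i$ satisfies Assumption 1 with constant $S$, Theorem 1 gives $\tilde O(1+(S/\lambda)^{1/3})$ rounds. No similarity between the nodes is needed.

For a linear predictor with features of norm at most $R$ and a $1/\gamma$-smooth loss, we have $S=R^2/\gamma$. The bound is then $\tilde O(1+(R^2/\lambda\gamma)^{1/3})$, whereas DisAPCG with a full batch gives $\tilde O(\sqrt{n+R^2/\lambda\gamma})$.

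The theorem also covers losses that depend on more than one linear form. For example, take

$$f_i(w)=\ln\sum_je^{\langle A_{ij},w\rangle}-\langle A_{i,j_i},w\rangle,\qquad\|A_{ij}\|\le R.$$

Its Hessian is a covariance matrix of the vectors $A_{ij}$, so its trace is at most $R^2$, whatever the number of labels. Multiclass logistic regression and conditional random fields therefore take $\tilde O(1+(R^2/\lambda)^{1/3})$ rounds.

### 4.2 Nonsmooth Losses

**Corollary 2.** *Let $f_0$ be convex and $G$-Lipschitz on $\mathbb R^N$, let $X$ be a known closed convex set of diameter at most $R$, and let $0<\epsilon\le GR$. With probability at least $1-\delta$, an $\epsilon$-minimizer of $f_0$ on $X$ can be found in*

$$\tilde O\big(N^{1/3}(GR/\epsilon)^{2/3}\big)$$

*rounds. Each round returns one weighted sum of polynomially many subgradients.*

*Proof.* Let $f(x)=\mathbb Ef_0(x+\rho g)$ with $\rho=\epsilon/(2G\sqrt N)$. Then $0\le f-f_0\le\epsilon/2$, and

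$$\operatorname{tr}\nabla^2f(x)=\rho^{-1}\mathbb E\langle\nabla f_0(x+\rho g),g\rangle\le2G^2N/\epsilon.$$

Let $\Psi$ be the indicator of $X$ plus $\frac\epsilon{4R^2}\|x-x^{(0)}\|^2$, where $x^{(0)}\in X$. Then $Q=4NG^2R^2/\epsilon^2$. Run phases from $E=GR$ until the gap is at most $\epsilon/4$.

A phase uses $f$ only through (6). There, drop the term $\nabla f(y)$ and replace $\nabla f(Y)$ by a subgradient of $f_0$ at $Y+\rho g'$, with $g'$ a fresh Gaussian. The estimates remain unbiased with variance at most $\mathrm{poly}$, so Proposition 1 still holds. ∎

For $N^{-1}\ll\epsilon/(GR)\ll N^{-1/4}$, this improves on the bounds for distributed randomized smoothing, subgradient descent and cutting planes.

## 5 Conclusions

With one weighted sum of gradients per round, strongly convex composite problems with bounded Hessian trace have round complexity $\tilde\Theta(\min\{N,Q^{1/3}\})$ at high accuracy. With one point per round, the complexity is $\tilde\Theta(\min\{N,\sqrt Q\})$. The improvement comes from adapting the metric and the smoothing distribution together. We have not determined the smallest batch that attains the cube-root bound. Theorem 3 shows that it is $\tilde\Omega(Q^{1/6})$ when $Q\le N^2$.

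## Appendix A Proof of Theorem 1

### A.1 Proof of Lemma 1

Under either measure, the logarithm of the density ratio can be written as

$$b_0+\langle b_1,g\rangle+g^\top Bg-\operatorname{tr}B,$$

where $g$ is standard Gaussian and $|b_0|,\|b_1\|,\|B\|_F\le Cc_0/\ell$. The Gaussian tail bound and the Hanson–Wright inequality [Rudelson and Vershynin, 2013] show that, for small $c_0$, its absolute value exceeds $\ln2$ with probability at most $2e^{-\ell}$. Off this event, compare the densities. On it, use Cauchy–Schwarz. ∎

### A.2 Invariants and the Search

Fix a phase. It has $O(\ell/\bar t)$ trials. By Proposition 1, we may assume that (4) holds in all of them, at a cost of $\delta/J$ in probability.

We will show inductively that, at the start of each iteration,

$$\Pi\le3,\qquad\omega I\preceq M\preceq(1+10Q/\bar t)I,\qquad e^{-4}\sigma_0\le(1-\bar t)\sigma\le\sigma_0.\tag{7}$$

Initially $\|x_0-x^*\|^2\le2$ and $\mathbb Ef(x_0+\sigma_0\xi)-f(x_0)\le5Q\sigma_0^2/2=1/2$. Thus $\Pi\le5/2$. The bounds on $\sigma$ hold because the previous weights sum to less than $2$.

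Under (7), the local and original norms are equivalent up to $\mathrm{poly}$. Strong convexity bounds $\|x-x^*\|$ in the original norm. Hence, in local coordinates, $\|\nabla^2f\|$, $\|x-x^*\|$ and $\|v-x^*\|$ are at most $\mathrm{poly}$. This justifies the use of Proposition 1, and makes all error terms from Lemma 1 below negligible. Also $r\le c_0\sigma_t/\ell$.

We work in local coordinates until Section A.5. The symbol $\dot\le$ means "at most, up to a negligible additive term".

**Lemma 2.** *The chosen weight satisfies $t\ge1/\mathrm{poly}$. If $t<\bar t$ and $t\|e\|<r/2$, then $\Lambda\ge1/(50t^2)$.*

*Proof.* Let $\eta=t/(1-t)$. In every trial,

$$v^+=\operatorname{prox}_{\eta\Psi}(v-\eta z),\qquad x^*=\operatorname{prox}_{\eta\Psi}\big(x^*-\eta\nabla f(x^*)\big).$$

Nonexpansiveness gives $\|e\|\le\mathrm{poly}$. Also $\Lambda\le\mathrm{poly}$, so every weight below some $1/\mathrm{poly}$ passes. This proves the first claim.

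Suppose that $t<\bar t$, and mark the data of the failed upper end $t'\le t+\zeta$ with primes. Then $t'/t-1$ and $\|z'-z\|$ are negligible. For any closed proper convex $\psi$, the ratio $\|\operatorname{prox}_{\eta\psi}(v)-v\|/\eta$ is nonincreasing in $\eta$. Applying this to $\psi=\Psi+\langle z,\cdot\rangle$ and using nonexpansiveness gives $t'\|e'\|\ \dot\le\ t\|e\|$.

If $t\|e\|<r/2$, the trial at $t'$ therefore failed because $8\Lambda't'^2>1$. Lemma 1 gives $\|H'\|\le2\|H\|+1$. By (4),

$$\Lambda\ge\|H\|+1\ge\frac{\|H'\|+1}2\ge\frac{\Lambda'}6>\frac1{48t'^2}\ge\frac1{50t^2}.\qquad∎$$

### A.3 The Accelerated and Descent Steps

For the chosen trial, let $Y=y+\sigma_t\xi$ and define

$$\beta=\mathbb E\langle\nabla f(Y),Y-y\rangle\ge0,$$

$$h(w)=\mathbb E\big[f(Y)+\langle\nabla f(Y),w-Y\rangle\big]=\phi(y)-\beta+\langle\nabla\phi(y),w-y\rangle.$$

Thus $h$ is an affine minorant of $f$. Put

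$$\bar F=\mathbb Ef(x+\sigma\xi)+\Psi(x),\qquad F^+=\phi(x^+)+\Psi(x^+).$$

Let $\Pi^+=F^+-F^*+\frac{1-t}2\|v^+-x^*\|^2$. This is the potential after Step 3 if case (a) is used.

**Lemma 3.** *Whichever case is used, the following inequalities hold:*

$$\Pi^+\ \dot\le\ (1-t)\Pi-\tfrac14\|e\|^2,\tag{8}$$

$$F^+\ \dot\le\ \bar F-tp+\tfrac18\|e\|^2,\tag{9}$$

$$f(x^*)-h(x^*)\ \dot\le\ \langle\tilde z,v^+-x^*\rangle+\beta+(1-t)p+\tfrac18\|e\|^2.\tag{10}$$

*Proof.* Apply convexity between $Y$ and $x+\sigma\xi$, using the same $\xi$. This gives

$$\bar F\ge h(x)+\Psi(x)+\frac\beta{1-t}.\tag{11}$$

Since $\|x^+-y\|\le r$, Lemma 1 shows that $\|\nabla^2\phi\|\le2\Lambda$ on the segment $[y,x^+]$. Hence

$$\phi(x^+)\le h(x^+)+\beta+\Lambda t^2\|e\|^2.$$

Now use $x^+=(1-t)x+tv^+$ and $8\Lambda t^2\le1$ to get

$$F^+\le(1-t)(h+\Psi)(x)+t(h+\Psi)(v^+)+\beta+\tfrac18\|e\|^2.\tag{12}$$

The difference $(h+\Psi)(x)-(h+\Psi)(v^+)$ equals $p$ up to a negligible term. So (11) and (12) give (9).

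The optimality condition for $v^+$ is $\tilde z\in z+\partial\Psi(v^+)$. Therefore

$$(h+\Psi)(v^+)\ \dot\le\ (h+\Psi)(x^*)+\langle\tilde z,v^+-x^*\rangle.\tag{13}$$

Combining (11), (12), (13) and $h\le f$ yields

$$F^+-F^*\ \dot\le\ (1-t)(\bar F-F^*)+t\langle\tilde z,v^+-x^*\rangle+\tfrac18\|e\|^2.$$

Moreover,

$$t\langle\tilde z,v^+-x^*\rangle=\frac{1-t}2\Big(\|v-x^*\|^2-\|v^+-x^*\|^2-\|e\|^2\Big).$$

Since $t\le1/4$, this proves (8).

Finally, $F^*\le F^+$, and (12) gives

$$F^*\ \dot\le\ (h+\Psi)(v^+)+(1-t)p+\beta+\tfrac18\|e\|^2.$$

Substituting (13) proves (10). ∎

Write $P=r^2/t^3$. Since $t\le\bar t$, we have $P\ge\ell^2$. A passing trial also has $\|e\|^2\le r^2/t^2=tP$. Let $\Pi'$ be the actual potential after Step 3.

In case (a) with $t<\bar t$, we have $\|e\|\ge r/(2t)$. Hence (8) gives

$$\Pi'\ \dot\le\ (1-t)\Pi-\frac{r^2}{16t^2}.\tag{14}$$

In case (b), the distance term does not increase, so (9) gives $\Pi'\ \dot\le\ \Pi-\frac78tP$. Since $\Pi\le3$ and $P\ge\ell^2$, inequality (14) holds in this case too.

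### A.4 The Dilation

**Lemma 4.** *In case (c), $M'$ is positive definite and (14) holds. In the original coordinates of the phase, $M'\preceq M+QI$.*

*Proof.* **Sizes.** Lemma 2 and the passing condition give $1/50\le\Lambda t^2\le1/8$. In particular, $\Lambda$ is large, so $u^\top Hu\ge\Lambda/4$ by (4).

Let $\hat k=k/\|k\|$. For positive semidefinite $H$, the Rayleigh quotient of $Hu$ is at least that of $u$. Therefore

$$\|k\|\ge\sigma_t\Lambda/5,\qquad\hat k^\top H\hat k\ge\Lambda/5.\tag{15}$$

Let $\hat z$ be a unit vector parallel to $\tilde z$, chosen arbitrarily if $\tilde z=0$. Since $\|\tilde z\|\le r/t^2$,

$$b:=\frac{4\ell\|\tilde z\|^2}{\|k\|^2}\le\frac{C\ell r^2}{\sigma_t^2}\le\frac C{\ell^3}.$$

We have $M'=I+a\hat k\hat k^\top-ab\,\hat z\hat z^\top$. Since $ab<1$, this matrix is positive definite and $q\ge0$ everywhere.

**The bias is small.** By (8),

$$\phi(x^+)-f(x^+)\le F^+-F^*\ \dot\le\ 3.$$

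Apply Lemma 1 to the nonnegative function

$$\psi(w)=f(w)-f(x^+)-\langle\nabla f(x^+),w-x^+\rangle.$$

It gives

$$\phi(y)-f(y)\le\mathbb E\psi(Y)\ \dot\le\ 2\big(\phi(x^+)-f(x^+)\big)\ \dot\le\ 6.$$

Now let $\Gamma(s)=\mathbb E_gf(y+\sigma_tsg)-f(y)\ge0$. Integrate by parts against the density $e^{1-s}$ on $[1,\infty)$:

$$\beta=\mathbb E[s\Gamma'(s)]=\mathbb E[(s-1)\Gamma(s)]-\Gamma(1)\ \dot\le\ \ell\,\mathbb E\Gamma(s).$$

The last step discards the event $s-1>\ell$, whose contribution is negligible. Since $\mathbb E\Gamma(s)=\phi(y)-f(y)$, we conclude that $\beta\le7\ell\le P/3$.

**The minimizer lies in a wedge.** Define

$$D(w)=f(w)-f(Y)-\langle\nabla f(Y),w-Y\rangle\ge0.$$

Then $\mathbb ED(x^*)=f(x^*)-h(x^*)$ and $\mathbb ED(y)=f(y)-\phi(y)+\beta\le\beta$. By (6),

$$\langle\sigma_tHu,x^*-y\rangle=-\mathbb E\Big[\big(D(x^*)-D(y)\big)\frac{\langle g,u\rangle}s\Big].$$

We have $|\langle g,u\rangle|/s\le\sqrt{2\ell}$ except with probability at most $2e^{-\ell}$. Consequently,

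$$|\langle k,x^*-y\rangle|\ \dot\le\ \sqrt{2\ell}\,\big(f(x^*)-h(x^*)+\beta\big).$$

Apply (10), with $p<P$, $\beta\le P/3$ and $\|e\|^2\le P$. The remaining slack absorbs the negligible terms, and we obtain

$$|\langle k,x^*-y\rangle|\le\sqrt{2\ell}\,\big(|\langle\tilde z,x^*-v^+\rangle|+2P\big).$$

Square this inequality and insert it into (5). Since $\min q\ge0$,

$$\|x^*-v'\|_{M'}^2\le q(x^*)\le\|x^*-v^+\|^2+\frac{16a\ell P^2}{\|k\|^2}\le\|x^*-v^+\|^2+\frac{Cr^2}{\ell^4t^2}.\tag{16}$$

**The smoothed objective decreases.** The matrix $M'$ is the average of $I+2a\hat k\hat k^\top$ and $I-2ab\,\hat z\hat z^\top$. Operator convexity of inversion gives

$$M'^{-1}\preceq I+B,\qquad B=-\frac a2\hat k\hat k^\top+2ab\,\hat z\hat z^\top,\qquad\|B\|_F\le c_0/\ell.$$

The Gaussian mean of a convex function increases with the covariance. It therefore suffices to bound the change along

$$Y_\alpha=x^++\sigma_t(I+\alpha B)^{1/2}\xi,\qquad0\le\alpha\le1.$$

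Gaussian integration by parts gives

$$\frac d{d\alpha}\mathbb Ef(Y_\alpha)=\frac{\sigma_t^2}2\,\mathbb E\big[s^2\operatorname{tr}\big(B\nabla^2f(Y_\alpha)\big)\big].$$

By Lemma 1, (15) and $s\ge1$,

$$\mathbb E\big[s^2\hat k^\top\nabla^2f(Y_\alpha)\hat k\big]\ge\Lambda/11.$$

By Lemma 1 and truncation at $s=\ell+1$,

$$\mathbb E\big[s^2\hat z^\top\nabla^2f(Y_\alpha)\hat z\big]\le3\ell^2\Lambda.$$

Since $b\ell^2\le C/\ell$, the derivative is at most $-a\sigma_t^2\Lambda/50$. Thus

$$\mathbb Ef(x^++\sigma_tM'^{-1/2}\xi)\le\phi(x^+)-c\,\ell^3r^2/t^2.\tag{17}$$

After Step 3, the perturbation is exactly $\sigma_tM'^{-1/2}\xi$. For large $\ell$, the gain in (17) exceeds the loss in (16) by more than $r^2/t^2$. Together with (8), this proves (14).

**The metric stays bounded.** The only positive addition to the metric is $akk^\top/\|k\|^2$. In the original coordinates, the Hessian of $\phi$ is at most $QI$. Hence the gradient-space vector $\sigma_tHu$ has squared original norm at most $\sigma_t^2Q\,u^\top Hu\le\sigma_t^2Q\Lambda$. By (4) and (15), the addition has operator norm at most $CaQ/\Lambda\le Q$. ∎

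### A.5 Counting the Rounds

Step 4 decreases the covariance, so it does not increase the smoothed objective. It increases the distance term of (3) by at most $\frac\omega2\|x_0-x^*\|^2\le\omega$. It also ensures $M\succeq\omega I$.

Since $r^2=\ell^2\bar t^3$, the gain in (14) is at least $\ell^2\bar t/16\ge\bar t$. By (8) and (14), every complete iteration satisfies

$$\Pi_{\rm new}\le(1-t)\Pi+\frac{\bar t}{50}-\bar t\cdot\mathbf 1[t<\bar t\,].\tag{18}$$

During the first $5/\bar t$ iterations, this gives $\Pi\le5/2+1/10\le3$. Each iteration adds at most $Q+\omega\le2Q$ to $\|M\|$. This completes the induction for (7).

Suppose that $j$ iterations have been made. At most $2/\bar t+1$ of them have $t=\bar t$. Because $\Pi\ge0$, inequality (18) shows that at most $5/(2\bar t)+j/50$ of them have $t<\bar t$. Hence $j<5/\bar t-1$, and the phase stops because its weights sum to at least $2$. At that time,

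$$F(x)-F^*\le\Pi\le\tfrac52e^{-2}+\tfrac1{10}<\tfrac12.$$

Each iteration has $O(\ell)$ trials of $O(\ell)$ rounds. A phase therefore takes $O(\ell^2/\bar t)=O(Q^{1/3}\ell^4)$ rounds.

To start the phases, return to the unscaled problem and define

$$y^\sharp=\operatorname{prox}_{\Psi/S}\big(y-\nabla f(y)/S\big),\qquad\mathcal G(y)=S(y-y^\sharp).$$

The standard proximal gradient inequality states that, for all $w$,

$$F(w)\ge F(y^\sharp)+\langle\mathcal G(y),w-y\rangle+\frac{\|\mathcal G(y)\|^2}{2S}.\tag{19}$$

Also, $F$ has a subgradient of norm at most $2\|\mathcal G(y)\|$ at $y^\sharp$. Thus

$$F(y^\sharp)-F^*\le2\|\mathcal G(y)\|^2/\mu.\tag{20}$$

Take $y=x^{(0)}$ and $E=2\|\mathcal G(y)\|^2/\mu$. Setting $w=y$ in (19) shows that $E\le4Q(F(x^{(0)})-F^*)$. So $J$ phases started at $y^\sharp$ prove the first part of Theorem 1.

For the second part, let $\eta^2=\mu\epsilon E/(8Q)$. Start with the ball of radius $\sqrt{2E/\mu}+\eta/(2S)$ around the same $y^\sharp$. Repeatedly query the centroid $y$ of the current set, and keep the halfspace $\langle\mathcal G(y),w-y\rangle\le0$.

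If $\|\mathcal G(y)\|>\eta$, inequality (19) with $w=x^*$ shows that this halfspace contains the ball of radius $\eta/(2S)$ around $x^*$. Each cut removes at least a $1/e$ fraction of the volume [Grünbaum, 1960]. Hence a point with $\|\mathcal G(y)\|\le\eta$ appears within $O(N\log(Q/\epsilon))$ rounds, and (20) finishes the proof. ∎

## Appendix B Proof of Theorem 2

On a quadratic, a round is one matrix-vector product. Braverman *et al.* [2020] proved a closely related lower bound for such products using Wishart matrices. We give a direct proof using unitary matrices.

**The instance.** Let $m=\lfloor\min\{N/2,Q^{1/3}\}\rfloor$, $T=10^{-4}m$ and $\rho=1-1/T$. Draw $U$ from Haar measure on the unitary group $\mathrm U(m)$. Fix a unit vector $b$ and put

$$\mathcal R=(I-\rho U)^{-1},\qquad X=\mathcal Rb.$$

Identify $\mathbb C^m$ with $\mathbb R^{2m}$. Let $\mathcal J:\mathbb R^N\to\mathbb R^{2m}$ sum disjoint groups of $k=\lfloor N/(2m)\rfloor$ coordinates. Define

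$$f(x)=\tfrac18\|(I-\rho U)\mathcal Jx-b\|^2.$$

Its coordinate-wise Lipschitz constants are at most $1$.

The vector $\mathcal Jx^*$ minimizes $\|(I-\rho U)w-b\|^2+(4\mu/k)\|w\|^2$. Since $\|\mathcal R\|\le T$,

$$\|\mathcal Jx^*-X\|\le(4\mu T^2/k)\|X\|\le\|X\|/20.$$

Also $F(0)-F^*\le1/8$ and $F(\hat x)-F^*\ge\|\mathcal J(\hat x-x^*)\|^2/(8T^2)$. Since $\|X\|\ge1/2$, a successful output $\hat x$ satisfies

$$\|\mathcal J\hat x-X\|\le\|X\|/10.\tag{21}$$

After revealing $U^*b$, each round can be simulated by one product with $U$ and one with $U^*$. Fix the random seed so that (21) holds with probability at least $2/3$ over $U$. We show that $\Omega(m)$ products are needed. We may assume that at most $m/2$ are made.

**The posterior mean.** We may assume that every query is a unit vector orthogonal to the subspace already known on its side. After $j$ queries, the revealed part of $U$ is a partial isometry $A$ of rank $j$. By invariance of Haar measure, $U-A$ is conditionally a Haar-distributed isometry from $\ker A$ to $\ker A^*$.

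Its law is invariant under multiplication by a phase. Expanding the Neumann series therefore gives

$$\mathbb E[\mathcal R\mid\text{history}]=G:=(I-\rho A)^{-1}.$$

Let $P$ and $P'$ be the projections onto $\ker A$ and $\ker A^*$. For any $w$,

$$\|PGw\|^2\le\|Gw\|^2-\rho^2\|AGw\|^2=2\operatorname{Re}w^*Gw-\|w\|^2.\tag{22}$$

For $w\in\ker A^*$ we have $w^*Gw=\|w\|^2$, so $\|PGP'\|\le1$. Applying (22) to $b$, and its adjoint version to an orthonormal basis, gives

$$\|PGb\|^2\le2|b^*Gb|,\qquad\|GP'\|_F^2\le2|\operatorname{tr}G|.$$

**One query reveals little.** The next query adds $uq^*$ to $A$, with unit vectors $q\in\ker A$ and $u\in\ker A^*$. One of these is chosen by the method, and the other is uniform. By the Sherman–Morrison formula, $Gb$ changes by

$$\frac{\rho\,Gu\,(q^*Gb)}{1-\rho\,q^*Gu}.$$

Since $\|PGP'\|\le1$, the event $|q^*Gu|>1/2$ has probability at most $(3/4)^{m/2-1}$. The change always has norm at most $2T$. Its conditional second moment is therefore at most

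$$\frac{4\|GP'\|_F^2\|PGb\|^2}{m/2}+1\le\frac{32\,|b^*Gb|\,|\operatorname{tr}G|}m+1.\tag{23}$$

For $i\ge1$, we have $\mathbb E|\operatorname{tr}U^i|^2=\min\{i,m\}$ [Diaconis and Evans, 2001]. By conjugation invariance,

$$\mathbb E|b^*U^ib|^2=\frac{\min\{i,m\}+m}{m(m+1)}\le\frac2m.$$

Different powers are orthogonal by phase invariance. Hence

$$\mathbb E|b^*\mathcal Rb-1|^2\le2T/m=2\cdot10^{-4}.\tag{24}$$

The same bound holds for $m^{-1}\operatorname{tr}\mathcal R$, which is an average of diagonal entries. By Jensen and Cauchy–Schwarz, the expectation of (23) is at most $34$. Since $Gb$ is a martingale, after $j$ queries we have

$$\mathbb E\|Gb\|^2\le1+34j.$$

**Conclusion.** We have $(1-\rho^2)\|X\|^2=2\operatorname{Re}b^*X-1$. With $Z=(1-\rho^2)^{-1/2}\ge\sqrt{T/2}$, inequality (24) implies

$$\mathbb E\big|\|X\|/Z-1\big|\le0.03.$$

Let $\hat u$ be the unit vector in the direction of $\mathcal J\hat x$, chosen arbitrarily if this vector is zero. On success, $\operatorname{Re}\hat u^*X\ge0.9\|X\|$. Otherwise it is at least $-\|X\|$. Therefore

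$$\sqrt{1+34j}\ge\mathbb E\operatorname{Re}\hat u^*Gb=\mathbb E\operatorname{Re}\hat u^*X\ge\big(0.9\cdot\tfrac23-\tfrac13-0.03\big)Z\ge0.2Z.$$

Thus $j=\Omega(m)$. ∎

## Appendix C Proof of Theorem 3

We use a locally smoothed maximum, in the spirit of Guzmán and Nemirovski [2015], with exponentially distributed offsets.

**The instance.** Put

$$T=\big\lfloor\min\{N,\sqrt{Q/(15\ln Q)}\}\big\rfloor,\qquad\eta=\frac1{\mu T^2},\qquad\Delta=T\eta,\qquad\alpha=1+\frac1{\ln T}.$$

With $\mathcal S$ the probability simplex in $\mathbb R^T$, define

$$\psi(w)=\max_{p\in\mathcal S}\Big\{\langle p,w\rangle-\frac\eta2\|p\|_\alpha^2\Big\}.$$

The function $\frac12\|\cdot\|_\alpha^2$ is $(\alpha-1)$-strongly convex in $\|\cdot\|_\alpha$ [Ball *et al.*, 1994], and $\|\cdot\|_\alpha\ge e^{-1}\|\cdot\|_1$. Hence $\psi$ is $(e^2\ln T/\eta)$-smooth in the $\ell_\infty$ norm.

On $\mathcal S$, the partial derivatives of $\frac12\|p\|_\alpha^2$ lie in $[0,1]$. The optimality conditions thus show that $p=\nabla\psi(w)$ is supported on the indices with $w_j\ge\max_iw_i-\eta$. In particular, those indices and their values determine $p$.

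Let $V$ consist of $T$ rows of an orthogonal discrete cosine matrix. Then $VV^\top=I$ and $|V_{ij}|\le\sqrt{2/N}$. Let $o_1,\dots,o_T$ be independent, with $-o_j$ exponential of mean $\Delta$. Set

$$f(x)=\psi(Vx+o).$$

Its coordinate-wise Lipschitz constants are at most $2e^2\ln T/(\eta N)\le1$. Call $(Vx+o)_j$ the *height* of index $j$ at $x$.

**Each query reveals few indices.** Strengthen the oracle so that it reveals $j$ and $o_j$ whenever the height of $j$ is within $3\eta$ of the maximum. This determines the gradient.

By memorylessness, the unrevealed offsets remain independent given the history. Each is a known constant minus an exponential variable of mean $\Delta$. To see this for a new query, expose the heights in decreasing order. Reaching the maximum reveals at most one new index. Every other unrevealed index then lies in the next interval of length $3\eta$ with probability at most $3\eta/\Delta$. The remaining offsets have only been conditioned on upper bounds.

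A query therefore reveals at most $1+3\eta T/\Delta=4$ new indices in expectation.

**A solution reveals many indices.** By Chebyshev's inequality, with probability at least $5/6$, at least $T/4$ offsets are at least $-\Delta$. Assume this event. Let $p=\nabla\psi(Vx^*+o)$, so that $Vx^*=-p/\mu$.

We claim that the support of $p$ has size at least $T/4$. Otherwise some index $j$ has $p_j=0$ and $o_j\ge-\Delta$, so the maximum height at $x^*$ is at least $-\Delta$. Every index $i$ in the support then satisfies

$$-p_i/\mu\ge-p_i/\mu+o_i\ge-\Delta-\eta\ge-2\Delta.$$

This gives $p_i\le2/T$ and $\sum_ip_i<1$, a contradiction.

Since $\|\nabla f(0)\|\le1$, we have $F(0)-F^*\le1/(2\mu)$. Relative accuracy $Q^{-2}\le T^{-4}$ therefore implies $\|\hat x-x^*\|\le\eta$. At such an output $\hat x$, every index in the support of $p$ has height within $3\eta$ of the maximum.

Treat $\hat x$ as one additional query. With probability at least $1/2$, at least $T/4$ indices have then been revealed. A method using $j$ points must satisfy $4(j+1)\ge T/8$. ∎

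## References

[Arjevani and Shamir, 2015] Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NIPS*, 2015.

[Axelsson and Lindskog, 1986] O. Axelsson and G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. *Numerische Mathematik*, 1986.

[Ball *et al.*, 1994] K. Ball, E. Carlen, and E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Inventiones Mathematicae*, 1994.

[Braverman *et al.*, 2020] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.

[Bubeck *et al.*, 2019] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford. Complexity of highly parallel non-smooth convex optimization. *NeurIPS*, 2019.

[Carmon *et al.*, 2020] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, and K. Tian. Acceleration with a ball optimization oracle. *NeurIPS*, 2020.

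[Carmon *et al.*, 2023] Y. Carmon, A. Jambulapati, Y. Jin, Y. T. Lee, D. Liu, A. Sidford, and K. Tian. ReSQueing parallel and private stochastic convex optimization. *FOCS*, 2023.

[Chen *et al.*, 2017] Z. Chen, L. Luo, and Z. Zhang. Communication lower bounds for distributed convex optimization: Partition data on features. *AAAI*, 2017.

[Diaconis and Evans, 2001] P. Diaconis and S. Evans. Linear functionals of eigenvalues of random matrices. *Transactions of the AMS*, 2001.

[Duchi *et al.*, 2012] J. Duchi, P. Bartlett, and M. Wainwright. Randomized smoothing for stochastic optimization. *SIAM Journal on Optimization*, 2012.

[Fercoq and Richtárik, 2015] O. Fercoq and P. Richtárik. Accelerated, parallel, and proximal coordinate descent. *SIAM Journal on Optimization*, 2015.

[Grünbaum, 1960] B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics*, 1960.

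[Guzmán and Nemirovski, 2015] C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 2015.

[Hanzely and Richtárik, 2019] F. Hanzely and P. Richtárik. Accelerated coordinate descent with arbitrary sampling and best rates for minibatches. *AISTATS*, 2019.

[Jambulapati *et al.*, 2024] A. Jambulapati, A. Sidford, and K. Tian. Closing the computational-query depth gap in parallel stochastic convex optimization. *COLT*, 2024.

[Jin *et al.*, 2025] Y. Jin, I. Karmarkar, A. Sidford, and J. Wang. Reusing samples in variance reduction. *arXiv:2509.02526*, 2025.

[Karmarkar *et al.*, 2025] I. Karmarkar, L. O'Carroll, and A. Sidford. Solving zero-sum games with fewer matrix-vector products. *FOCS*, 2025.

[Lin *et al.*, 2014] Q. Lin, Z. Lu, and L. Xiao. An accelerated proximal coordinate gradient method. *NIPS*, 2014.

[Liu *et al.*, 2023] Y. Liu, H. Zhao, Y. Xu, P. Yue, and C. Fang. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv preprint, 2023.

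[Monteiro and Svaiter, 2013] R. Monteiro and B. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM Journal on Optimization*, 2013.

[Nesterov, 1983] Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Mathematics Doklady*, 1983.

[Ren and Zhu, 2017] Y. Ren and J. Zhu. Distributed accelerated proximal coordinate gradient methods. *IJCAI*, 2017.

[Rudelson and Vershynin, 2013] M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-gaussian concentration. *Electronic Communications in Probability*, 2013.

[Scaman *et al.*, 2018] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié. Optimal algorithms for non-smooth distributed optimization in networks. *NeurIPS*, 2018.

[Shor, 1985] N. Z. Shor. *Minimization Methods for Non-Differentiable Functions*. Springer, 1985.

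[Tseng, 2008] P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.
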